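# Optimal Error Exponents for Structure Identification in Additive Quantile Regression

Claude

*Autonomous unpublished manuscript*

We determine how fast the probability of choosing wrongly among zero, linear and nonlinear components can decay in additive quantile regression at level $\tau$. The distribution is fixed, has a continuous conditional distribution function, and has finitely many nonzero components, each Dini–Lipschitz. The number $p$ of covariates satisfies $\log p=o(n)$. Suppose that overfitting must have exponential rate at least $\eta$, where $0\le\eta<-\log\max(\tau,1-\tau)$ and $\eta=0$ means only that its probability vanishes. We find the best exponential rate of underfitting and construct one selector that attains it at all these distributions. No error density or eigenvalue condition is needed. Under an identifiability condition and with $\eta=0$, the refitted spline estimator equals the oracle estimator with probability tending to one. In a heteroscedastic example, the exponent of the two-fold SCAD estimator is an arbitrarily small fraction of the optimum. Our selector uses exhaustive search and is intended as a theoretical benchmark.

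KEY WORDS: Large deviations; Oracle property; Partially linear additive models; Stein's lemma.

## 1. INTRODUCTION

Additive quantile models allow nonlinear covariate effects while retaining one-dimensional convergence rates (Horowitz and Lee 2005). Write $F(y|x)=P(Y\le y\mid X=x)$ and fix $\tau\in(0,1)$. The model states that

$$F(m(X)|X)=\tau,\qquad m(x)=\mu+\sum_j m_j(x_j). \tag{1}$$

Its structure is the list that records whether each $m_j$ is zero, linear or nonlinear. Lian (2012) estimated the structure with two smoothly clipped absolute deviation (SCAD) penalties. For a fixed distribution, fixed $p$, a regular error density and components of Hölder order $d>1/2$, he showed that the structure is recovered with probability tending to one. He also obtained the usual rate for the components and the oracle normal limit for the slopes.

For mean regression, structure identification was studied by Zhang, Cheng, and Liu (2011), and in high dimensions by Lian, Liang, and Ruppert (2015) and Li, Wang, and Nettleton (2019). The closest result for quantiles is that of Honda, Ing, and Wu (2019), who proved consistent structure identification with ultra-high dimensional covariates. Sherwood and Wang (2016) and Sherwood and Maidman (2022) treated variable selection, and Klein, Lee, and Mateu (2026) gave a Bayesian method. Minimax signal sizes for nonparametric variable selection appear in Comminges and Dalalyan (2012) and Butucea and Stepanova (2017). To our knowledge, none of this work identifies the optimal rate of decay of the selection error at a given distribution.

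That rate is the subject of this article. A selector *overfits* if it assigns some component a more complex type than the true one, and *underfits* if it assigns a simpler type. Consider selectors whose overfitting probability vanishes throughout the model. We show that the smallest attainable probability of declaring a nonzero $m_j$ to be zero is $\exp\{-nI+o(n)\}$, where

$$I=-\log\sup_g E\left[\left\{\frac{F(g(X)|X)}{\tau}\right\}^{\tau}\left\{\frac{1-F(g(X)|X)}{1-\tau}\right\}^{1-\tau}\right]. \tag{2}$$

The supremum is over additive functions that do not involve $x_j$. For the error of declaring a nonlinear $m_j$ to be linear or zero, it is over additive functions that are affine in $x_j$. We also find the optimal exponent when overfitting must itself be exponentially rare. For each such requirement, a single selector attains all the optimal exponents without knowledge of the distribution.

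The assumptions are a continuous conditional distribution function, finitely many nonzero Dini–Lipschitz components, and $\log p=o(n)$. An identifiability condition makes (2) positive and yields the oracle property. Thus the selection theorem of Lian (2012) is replaced by an exact and unimprovable rate, under weaker conditions. A new selector is needed for this, since the two-fold SCAD estimator can fall short of (2) by an arbitrarily large factor. As in Lian (2012), the distribution does not change with $n$. We do not treat shrinking signals or a growing number of nonzero components.

Our approach has several sources. Optimal exponents for order estimation, and the fact that consistent estimators cannot overfit exponentially rarely, are due to Finesso, Liu, and Narayan (1996), Gassiat and Boucheron (2003) and Chambaz (2006). We follow their use of the change of measure of Bahadur, Zabell, and Gupta (1980). Our statistic descends from the test of Hoeffding (1965) and its versions on partitions (Tusnády 1977; Barron 1989). We analyze it by the method of types (Csiszár 1998) and exponential tilting (Blahut 1974). Related optimality results cover finitely many unconditional moment restrictions (Kitamura 2001; Canay and Otsu 2012) and a composite null against a specified alternative (Degenne and Serré 2026). Komunjer and Ragusa (2016) studied entropy projections under conditional restrictions. We also use the pivotality of residual signs (Chernozhukov, Hansen, and Jansson 2009) and the device of minimizing complexity over a confidence set (Donoho 1988). The additional difficulty here is that the restriction is conditional on a growing number of covariates, and the competing structures contain unrestricted nuisance functions.

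Section 2 defines the selector and states the main results. Section 3 compares it with the two-fold penalty, and Section 4 concludes. The proofs are in the Appendix.

## 2. SELECTION BY BINOMIAL DEVIANCE

### 2.1 Candidate Functions and the Selector

Let $p=p_n$ be nondecreasing with limit $p_\infty\le\infty$. Let $P$ be the law of $(X,Y)$, where $X$ has $p_\infty$ coordinates, each in $[0,1]$. We observe $n$ independent copies of $(X_1,\dots,X_p,Y)$. Conditioning on $X$ always refers to all its coordinates.

An *additive function* is a finite sum $g(x)=\mu+\sum_jg_j(x_j)$ of real Borel functions. Its type $T_j(g)$ is 0 if $g_j$ is constant, 1 if $g_j$ is affine and nonconstant, and 2 otherwise. A *selector* is a sequence of estimators of $(T_j(m))_{j\le p}$. We write $\mathrm{KL}$ for Kullback–Leibler divergence and

$$\mathrm{kl}(u,v)=u\log\frac uv+(1-u)\log\frac{1-u}{1-v}.$$

Take integers $K=K_n\ge2$ and $s=s_n\ge1$. Divide $[0,1]$ into the intervals $[0,1/K),\dots,[1-1/K,1]$. Let $\Gamma$ consist of the multiples of $1/K$ in $[-\sqrt K,\sqrt K]$. The finite candidate set $\mathcal G_n$ contains all functions $\mu+\sum_{j\in S}g_j(x_j)$ such that:

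- $\mu\in\Gamma$, $S\subset\{1,\dots,p\}$ and $|S|\le s$;
- each $g_j$ is either $bx_j$ with $b\in\Gamma$, or a $\Gamma$-valued step function on the $K$ intervals.

For $J\subset\{1,\dots,p\}$, the intervals in the coordinates $J$ divide the covariate space into a collection $\mathcal A_J$ of $K^{|J|}$ cells. Put $\delta=1/\log K$. Let $N_A$ be the number of observations in cell $A$. Let $U_A$ and $V_A$ count those among them with $Y_i\le g(X_i)-\delta$ and $Y_i\le g(X_i)+\delta$, respectively. Let $\pi_A$ be the point of $[U_A/N_A,V_A/N_A]$ nearest to $\tau$. Omitting empty cells, define

$$D_J(g)=\sum_{A\in\mathcal A_J}N_A\,\mathrm{kl}(\pi_A,\tau),\qquad D(g)=\max_{|J|\le2s}D_J(g).$$

Given $\eta_n>0$, set

$$\gamma_n=n\eta_n+K^{2s}\log(n+1)+2s\log(p+1).$$

Our selector is

$$\hat T_j=\min\{T_j(g):g\in\mathcal G_n,\ D(g)\le\gamma_n\}, \tag{3}$$

with $\hat T_j=2$ if the set is empty. An empty set signals lack of fit of the additive model.

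The final estimator $\hat m$ minimizes $\sum_i\rho_\tau(Y_i-g(X_i))$, where $\rho_\tau(u)=u(\tau-1\{u\le0\})$. The fit has an intercept, a linear term for each $\hat T_j=1$, and a spline for each $\hat T_j=2$. The oracle estimator $\hat m^{\rm or}$ uses $T_j(m)$ instead, with the same spline spaces and the same rule for ties.

### 2.2 Computation

The selector can be computed by enumeration. Since $|\Gamma|\le3K^2$,

$$\log|\mathcal G_n|=O\{s\log(p+1)+sK\log K\}. \tag{4}$$

For fixed $p$ and $K\le\sqrt{\log n}$, enumeration takes $n^{1+o(1)}$ operations. For growing $p$ the cost contains a factor $p^{O(s)}$. We make no claim of practical efficiency.

### 2.3 Choice of Tuning Parameters

Put $\eta_{\max}=-\log\max(\tau,1-\tau)$. We use the following condition.

**(T)** The sequences $K_n$ and $s_n$ are nondecreasing, $K_n$ is a power of 2, $K_n\to\infty$, $s_n\le p_n$ and $s_n\to p_\infty$. Moreover,

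$$s_n/\sqrt{K_n}\to0,\qquad K_n^{2s_n}\log n+s_n\log(p_n+1)=o(n),$$

$\eta_n\to\eta\in[0,\eta_{\max})$, and $n\eta_n\to\infty$.

Condition (T) can be met whenever $\log p_n=o(n)$, with no information about $P$. For large $n$, take $K_n$ to be the largest power of 2 not exceeding $\log n$, and $s_n$ to be the integer part of

$$\min\Big\{p_n,\ \log\log n,\ \inf_{l\ge n}\sqrt{l/\log(p_l+1)}\Big\}.$$

The user chooses $\eta_n$, which controls overfitting.

### 2.4 Asymptotic Results

We make the following assumptions. The third is used only in Theorem 4.

**(A1)** The function $F(\cdot|x)$ is continuous for every $x$, and (1) holds almost surely for an additive function $m$.

**(A2)** Each $m_j$ is Dini–Lipschitz: its modulus of continuity satisfies $\omega_j(h)\log(1/h)\to0$ as $h\to0$.

**(A3)** For almost every $x$, $m(x)$ is the only solution of $F(y|x)=\tau$. If $T_j(m)>0$, every point of $[0,1]$ lies in an interval $B$, open in $[0,1]$, with the following property. For some probability measure $\nu$ on the other coordinates, the product of Lebesgue measure on $B$ and $\nu$ is absolutely continuous with respect to the law $P_X$ of $X$.

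Let $\mathcal P$ be the class of pairs $(P,m)$ satisfying (A1) and (A2).

*Remark 1.* These assumptions are weaker than those of Lian (2012), with his error density taken conditionally on all covariates. Any positive Hölder order gives (A2). A conditional density that is positive near the quantile gives the continuity in (A1) and the uniqueness in (A3). If the covariate density is continuous and its marginals are bounded below, each value of $x_j$ belongs to a box on which that density is positive. This gives the rest of (A3).

**Theorem 1.** Assume (A1), (A2) and (T). There is an $n_0$, depending only on $m$ and the sequences $p_n,K_n,s_n$, such that for $n\ge n_0$,

$$P\{\hat T_j>T_j(m)\text{ for some }j\}\le e^{-n\eta_n}.$$

To describe underfitting, define for $v\in[0,1]$ and $t\ge0$

$$\phi_t(v)=\Big\{v^{\frac1{1+t}}\tau^{\frac t{1+t}}+(1-v)^{\frac1{1+t}}(1-\tau)^{\frac t{1+t}}\Big\}^{1+t}.$$

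As $t\to\infty$, this decreases to $\phi_\infty(v)=(v/\tau)^\tau\{(1-v)/(1-\tau)\}^{1-\tau}$. Write $F_g=F(g(X)|X)$ and set

$$I_\eta(g)=\sup_{t\ge0}\{-t\eta-\log E\phi_t(F_g)\},\qquad I_\eta(j,k)=\inf_{g:\,T_j(g)\le k}I_\eta(g). \tag{5}$$

The infimum is over all additive functions, and it is finite. Since $I_0(g)=-\log E\phi_\infty(F_g)$, the case $\eta=0$ gives (2).

For $\eta>0$, call a selector *$\eta$-valid* if its overfitting probability is at most $e^{-n\eta+o(n)}$ at each member of $\mathcal P$. Call it *0-valid* if that probability tends to zero at each member. No uniformity is required. By Theorem 1, the selector (3) is $\eta$-valid.

When $p_\infty<\infty$, call a law in $\mathcal P$ *smooth* if $P_X$ has a positive $C^\infty$ density and $F(y|x)$ is jointly $C^\infty$ with $\partial F/\partial y>0$. We next bound what any selector can achieve.

**Theorem 2.** Assume (A1) and (A2), and let $0\le\eta<\eta_{\max}$.

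(a) If $\tilde T$ is $\eta$-valid and $0\le k<T_j(m)$, then

$$\limsup_{n\to\infty}-n^{-1}\log P(\tilde T_j\le k)\le I_\eta(j,k).$$

(b) If $p_\infty<\infty$ and $P$ is smooth, part (a) holds even if validity is required only at smooth laws.

(c) Suppose that $p_\infty<\infty$, $P$ is smooth and $T_j(m)<2$. If $\tilde T$ is consistent at every smooth law, then $n^{-1}\log P(\tilde T_j=2)\to0$.

Part (b) shows that the bound persists for selectors designed only for very regular models. Part (c) shows that a consistent selector cannot make overfitting exponentially rare. Theorem 1 allows every slower rate $e^{-n\eta_n}$ with $\eta_n\to0$.

Our main result is that (3) attains the bound in part (a).

**Theorem 3.** Assume (A1), (A2) and (T). For every $j$ and every $0\le k<T_j(m)$,

$$\lim_{n\to\infty}-n^{-1}\log P(\hat T_j\le k)=I_\eta(j,k).$$

Hence no $\eta$-valid selector has a larger underfitting exponent than (3), for any component, at any member of $\mathcal P$.

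*Remark 2.* For $\eta>\eta_{\max}$, every $\eta$-valid selector declares all components zero with probability tending to one; see the Appendix. Thus only the endpoint $\eta=\eta_{\max}$ is left open.

Finally, we turn to the oracle property. Let $I^*_\eta$ be the minimum of $I_\eta(j,T_j(m)-1)$ over the nonzero components.

**Theorem 4.** Assume (A1)–(A3) and (T), with $m$ nonconstant. Then $I_0^*>0$, and $I_\eta^*\to I_0^*$ as $\eta\downarrow0$. For all large $n$,

$$P(\hat m\ne\hat m^{\rm or})\le P\{\hat T\ne T(m)\}\le e^{-n\eta_n}+e^{-nI^*_\eta+o(n)}.$$

In particular, both probabilities vanish if $\eta=0$. They vanish exponentially if $\eta>0$ is sufficiently small, depending on $P$.

If $m$ is constant, underfitting is impossible and the second term is absent.

*Remark 3.* With $\eta=0$, every limit law and convergence rate in probability of the oracle fit transfers to $\hat m$. Suppose that the active covariates and the errors satisfy the conditions of Lian (2012, Section 2.4), with Hölder order $d>1/2$ and spline dimension of order $n^{1/(2d+1)}$. His Theorems 1 and 3 give squared $L_2$ error $O_p(n^{-2d/(2d+1)})$ for each component and root-$n$ normality of the slopes with the oracle covariance. These conclusions therefore hold for $\hat m$, with $\log p=o(n)$. We quote these two limit statements and do not sharpen them.

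*Remark 4.* The condition $\log p=o(n)$ cannot be relaxed for selectors that, like (3), are equivariant under relabeling of the covariates. Take independent uniform covariates and $Y=\beta(X_1-1/2)+\varepsilon$, with independent standard normal $\varepsilon$. The divergence from the pure noise model is $\beta^2/24$. Fano's inequality, applied to the $p$ positions of the active covariate, bounds the error probability below by $1-(n\beta^2/24+\log2)/\log p$. If $\limsup n^{-1}\log p>0$, consistency therefore fails for small $\beta\neq0$.

## 3. COMPARISON WITH THE TWO-FOLD PENALTY

Take $p=2$, $\tau=1/2$ and $X$ uniform on $[0,1]^2$. Let

$$Y=\beta(X_1-1/2)+\varepsilon/w(X_2), \tag{6}$$

where $\beta>0$, $w$ is positive and $C^\infty$ on $[0,1]$, and $\varepsilon$ is standard logistic and independent of $X$. This is a smooth law with structure $(1,0)$.

Write $L_n(g)=n^{-1}\sum_i\rho_{1/2}(Y_i-g(X_i))$. The estimator $\tilde m$ of Lian (2012) is a global minimizer of

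$$L_n(\mu+g_1+g_2)+\sum_jp_{\lambda_1}(\|g_j\|)+\sum_jp_{\lambda_2}(\|g_j''\|). \tag{7}$$

Here $\|\cdot\|$ is the Lebesgue $L_2$ norm. The $g_j$ are empirically centered splines of fixed order with equally spaced knots and dimension $q\asymp n^{1/(2d+1)}$, where $d>1/2$. The SCAD penalty $p_\lambda$ is nondecreasing, and $p_\lambda(x)=\lambda x$ for $0\le x\le\lambda$.

Call $(\lambda_1,\lambda_2)$ *admissible* if both parameters tend to zero and $\sqrt{n/q}\,\min(\lambda_1,\lambda_2)\to\infty$, as in his Theorem 2. His data-driven rule minimizes

$$\mathrm{SIC}=\log\{nL_n(\tilde m)\}+(d_1q+d_2)\frac{\log n}{2n},$$

where $d_1$ and $d_2$ count the nonlinear and the linear fitted components.

**Proposition 1.** In model (6), with $w$ fixed and $\beta\to0$,

$$I_0(1,0)=-\log E\operatorname{sech}\{\beta w(X_2)(X_1-1/2)/2\}=\frac{\beta^2\,Ew(X_2)^2}{96}+O(\beta^4).$$

Suppose that (7) uses an admissible pair, or a pair chosen by SIC from a set containing an admissible pair. Then

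$$\limsup_{n\to\infty}-n^{-1}\log P(\tilde m_1\equiv0)\le\frac{\beta^2\{Ew(X_2)\}^2}{96}+O(\beta^3).$$

Thus, for every nonconstant $w$ and all small $\beta$, the penalized estimator is strictly suboptimal. For $w(x)=e^{\kappa x}$, the ratio of the two leading terms is $(\kappa/2)\coth(\kappa/2)$, which is unbounded in $\kappa$.

The check loss responds only to averages of residual signs against additive functions. A chance interaction pattern can cancel those averages and hide the signal. The cellwise deviance detects such a pattern.

## 4. CONCLUSION

For a fixed sparse additive quantile model satisfying (A1) and (A2), with $\log p=o(n)$, formula (5) gives the optimal trade-off between the exponents of overfitting and underfitting for $\eta<\eta_{\max}$. One selector attains it throughout the model. Under (A3) and with $\eta=0$, refitting also gives the oracle property.

The remainders depend on the distribution and may converge slowly, so the theorems do not establish an advantage at moderate sample sizes. It remains open whether a convex procedure can attain (5), and what the exponents are when $\log p$ is proportional to $n$.

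## APPENDIX

Below, $C$ and $c$ denote positive constants that may change between appearances, and $M=K^{2s}$. Put

$$u_t(v)=v^{1/(1+t)}\tau^{t/(1+t)}\big/\phi_t(v)^{1/(1+t)}.$$

Direct calculation gives

$$-\log\phi_t(v)=\min_{u\in[0,1]}\{\mathrm{kl}(u,v)+t\,\mathrm{kl}(u,\tau)\},\qquad \partial_t\log\phi_t(v)=-\mathrm{kl}(u_t(v),\tau), \tag{A.1}$$

with the minimum attained at $u_t(v)$. Also $\phi_0=1$ and $\max\{\phi_t(0),\phi_t(1)\}=e^{-t\eta_{\max}}$. The function $\phi_\infty(v)=e^{-\mathrm{kl}(\tau,v)}$ is continuous, vanishes only at 0 and 1, and equals 1 only at $\tau$.

For a random variable $W$ in $[0,1]$, let $\Phi_\eta(W)=\inf_{t\ge0}e^{t\eta}E\phi_t(W)$. Then $I_\eta(g)=-\log\Phi_\eta(F_g)$. Continuity of $F(\cdot|x)$ and Fubini's theorem give $\int E\phi_\infty(F(y|X))\,dy>0$. Some constant $g$ therefore has $I_0(g)<\infty$, and so $I_\eta(j,k)\le I_0(j,k)<\infty$.

The first lemma is the classical change of measure.

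**Lemma 1.** Let $\mathrm{KL}(R,P)<\infty$, and let $B_n$ be events determined by $n$ independent observations.

(a) If $R(B_n)\to1$, then $\liminf n^{-1}\log P(B_n)\ge-\mathrm{KL}(R,P)$.

(b) If $\limsup n^{-1}\log P(B_n)<-\mathrm{KL}(R,P)$, then $R(B_n)\to0$.

*Proof.* Let $\ell_n$ be the log likelihood ratio of $R$ to $P$, and let $a>\mathrm{KL}(R,P)$. Then $R(B_n)\le R(\ell_n>na)+e^{na}P(B_n)$. The first term vanishes by the law of large numbers. Both claims follow by taking $a$ close to $\mathrm{KL}(R,P)$. □

**Lemma 2.** Let $0\le\eta<\eta_{\max}$ and $\epsilon>0$. There is $t_0<\infty$ such that, for every $W$,

$$\min_{0\le t\le t_0}e^{t\eta}E\phi_t(W)\le\Phi_\eta(W)+\epsilon. \tag{A.2}$$

Moreover, $\Phi_\eta$ is uniformly continuous in the $L_1$ distance. Under (A1), the infimum in (5) is unchanged if $g$ is required to have polynomial components.

*Proof.* For $\eta=0$, Dini's theorem shows that $\phi_t\to\phi_\infty$ uniformly, which gives (A.2).

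For $\eta>0$, choose $t_1$ with $e^{t_1(\eta-\eta_{\max})}\le\epsilon/2$. Then $e^{t_1\eta}\phi_{t_1}\le3\epsilon/4$ near 0 and 1. Elsewhere $\phi_\infty$ is bounded below, so for some $C$,

$$e^{t_1\eta}\phi_{t_1}(v)\le3\epsilon/4+C\phi_\infty(v),\qquad v\in[0,1].$$

If $E\phi_\infty(W)\le\epsilon/(4C)$, the value at $t_1$ is at most $\epsilon$. Otherwise $e^{t\eta}E\phi_t(W)>1$ for all $t>t_2:=\eta^{-1}\log(4C/\epsilon)$, while the value at $t=0$ is 1. Thus $t_0=\max(t_1,t_2)$ works.

The function $e^{t\eta}\phi_t(v)$ is uniformly continuous on $[0,t_0]\times[0,1]$. By Markov's inequality, the left side of (A.2) is therefore uniformly continuous in $W$ for the $L_1$ distance. Its uniform limit $\Phi_\eta$ has the same property.

Finally, a real Borel function of $X_l$ is a limit in probability of polynomials in $X_l$. Approximate each type 2 component of $g$ in this way and leave the others unchanged. No type increases. The resulting functions $g'$ satisfy $F_{g'}\to F_g$ in $L_1$, by continuity of $F(\cdot|x)$. Hence $\Phi_\eta(F_{g'})\to\Phi_\eta(F_g)$. □

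**Lemma 3.** Assume (A1). Let $0\le\eta<\eta_{\max}$ and $\epsilon>0$. Let $g$ have $C^\infty$ components and $I_\eta(g)<\infty$. There are laws $R$ and $Q$ such that

$$(Q,g)\in\mathcal P,\qquad \mathrm{KL}(R,P)\le I_\eta(g)+\epsilon,$$

with $R=Q$ if $\eta=0$, and $\mathrm{KL}(R,Q)<\eta$ if $\eta>0$. If $P$ is smooth, $Q$ can be taken smooth.

*Proof.* Put $v(x)=F(g(x)|x)$. Let $P_x^-$ and $P_x^+$ be the laws of $Y$ given $X=x$, further conditioned on $Y\le g(x)$ and on $Y>g(x)$. If either event has probability zero, use instead the uniform law on a unit interval on that side of $g(x)$. Set $P_x^u=uP_x^-+(1-u)P_x^+$. These laws have no atoms, $P_x^{v(x)}$ is the true conditional law, and

$$\mathrm{KL}(P_x^u,P_x^{u'})=\mathrm{kl}(u,u').$$

*The case $\eta=0$.* Give $Q$ the conditional laws $P_x^\tau$ and covariate law proportional to $\phi_\infty(v(x))\,dP_X$. Then $(Q,g)\in\mathcal P$. The chain rule and $\log\phi_\infty(v)=-\mathrm{kl}(\tau,v)$ give

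$$\mathrm{KL}(Q,P)=-\log E\phi_\infty(F_g)=I_0(g).$$

*The case $\eta>0$.* Let $e(t)=-\log E\phi_t(F_g)$. Give $R_t$ and $Q_t$ the common covariate law proportional to $\phi_t(v(x))\,dP_X$. Give them the conditional laws $P_x^{u_t(v(x))}$ and $P_x^\tau$, respectively. Then $(Q_t,g)\in\mathcal P$.

Since $\mathrm{kl}(\cdot,\tau)$ is bounded, (A.1) and dominated convergence show that $e$ is continuously differentiable. They also give, with the chain rule,

$$\mathrm{KL}(R_t,Q_t)=e'(t),\qquad \mathrm{KL}(R_t,P)=e(t)-te'(t).$$

We claim that $e'(t)<\eta$ for some $t$. Otherwise $e(t)\to\infty$, so $E\phi_\infty(F_g)=0$ and $F_g\in\{0,1\}$ almost surely. This implies $e(t)\ge t\eta_{\max}$, contradicting $I_\eta(g)<\infty$.

Let $t_*=\inf\{t:e'(t)<\eta\}$. Either $t_*=0$ or $e'(t_*)=\eta$. Along points $t\to t_*$ with $e'(t)<\eta$, we therefore have

$$\mathrm{KL}(R_t,P)\to e(t_*)-t_*\eta\le I_\eta(g).$$

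Take $R=R_t$ and $Q=Q_t$ at such a point close enough to $t_*$.

*Smoothing.* Suppose $P$ is smooth. Then $v$ is smooth with range in a compact subset of $(0,1)$. The covariate law of $Q$ thus has a positive smooth density. The conditional law of $Q$ has density $\psi(F(y|x);v(x))$ relative to that of $P$, where $\psi(z;v)$ equals $\tau/v$ for $z\le v$ and $(1-\tau)/(1-v)$ for $z>v$.

Choose an even $C^\infty$ function $\chi$ with values in $[0,1]$ that equals 1 near zero and vanishes outside $[-1,1]$. Put $\kappa=\int_0^1\chi$. For small $a>0$, replace $\psi$ by

$$\psi_a(z;v)=\chi\Big(\frac{z-v}a\Big)+\Big\{1-\chi\Big(\frac{z-v}a\Big)\Big\}\times\begin{cases}\dfrac{\tau-a\kappa}{v-a\kappa},&z\le v,\\[2mm] \dfrac{1-\tau-a\kappa}{1-v-a\kappa},&z>v.\end{cases}$$

This function is smooth and positive. Its integrals over $[0,v]$ and $[v,1]$ are $\tau$ and $1-\tau$. The resulting law $Q^{(a)}$ is therefore smooth and has conditional quantile $g$.

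As $a\to0$, the functions $\psi_a$ stay bounded away from zero and infinity, and converge to $\psi$ for $z\ne v$. Bounded convergence gives $\mathrm{KL}(Q^{(a)},P)\to\mathrm{KL}(Q,P)$ and, when $\eta>0$, $\mathrm{KL}(R,Q^{(a)})\to\mathrm{KL}(R,Q)$. Replace $Q$ by $Q^{(a)}$ for small $a$, and replace $R$ as well when $\eta=0$. □

*Proof of Theorem 1.* Let $S$ index the nonconstant components of $m$, and absorb the constants of the linear components into $\mu$. For large $n$, we have $S\subset\{1,\dots,p\}$ and $|S|\le s$. Also, the intercept, the slopes and all values of the nonlinear components then lie within the range of $\Gamma$.

Round the intercept and the slopes to $\Gamma$. On each of the $K$ intervals, replace a nonlinear component by its rounded value at the left endpoint. This gives $g^*\in\mathcal G_n$ with $T_j(g^*)\le T_j(m)$ for all $j$. By (A2), for large $n$,

$$\|g^*-m\|_\infty\le\sum_{j\in S}\omega_j(1/K)+\frac{|S|+1}K\le\delta.$$

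Overfitting implies $D(g^*)>\gamma_n$, so it suffices to bound this event.

Fix $J$ with $|J|\le2s$. Let $Z_A$ count the observations in $A$ with $Y_i\le m(X_i)$. Given the covariates, the $Z_A$ are independent $\mathrm{Bin}(N_A,\tau)$ variables. For $g^*$ we have $U_A\le Z_A\le V_A$, and hence

$$\mathrm{kl}(\pi_A,\tau)\le\mathrm{kl}(Z_A/N_A,\tau).$$

If $Z\sim\mathrm{Bin}(N,\tau)$, then $P(Z=z)\le e^{-N\mathrm{kl}(z/N,\tau)}$, so $Ee^{N\mathrm{kl}(Z/N,\tau)}\le N+1$. Consequently $Ee^{D_J(g^*)}\le(n+1)^M$.

There are at most $(p+1)^{2s}$ sets $J$. Markov's inequality and a union bound yield

$$P\{D(g^*)>\gamma_n\}\le(p+1)^{2s}(n+1)^Me^{-\gamma_n}=e^{-n\eta_n}.\qquad\square$$

*Proof of Theorem 2.* Fix $\epsilon>0$. By Lemma 2, there is $g$ with polynomial components such that $T_j(g)\le k$ and $I_\eta(g)\le I_\eta(j,k)+\epsilon$. Take $R$ and $Q$ from Lemma 3.

Under $(Q,g)$, the event $\{\tilde T_j>k\}$ implies overfitting. If $\eta=0$, validity and $R=Q$ give $R(\tilde T_j>k)\to0$. If $\eta>0$, the same conclusion follows from validity, $\mathrm{KL}(R,Q)<\eta$ and Lemma 1(b). Lemma 1(a) now gives

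$$\limsup-n^{-1}\log P(\tilde T_j\le k)\le\mathrm{KL}(R,P)\le I_\eta(j,k)+2\epsilon.$$

This proves (a). Validity was used only at $Q$, which can be taken smooth when $P$ is smooth. This proves (b).

For (c), the implicit function theorem shows that $m$ is smooth. Put $g=m+ax_j^2$ with $a>0$. Then $T_j(g)=2$, and $I_0(g)\to0$ as $a\to0$ by dominated convergence. Lemma 3 therefore supplies smooth laws $Q$ with nonlinear $j$th component and arbitrarily small $\mathrm{KL}(Q,P)$. Consistency gives $Q(\tilde T_j=2)\to1$, and Lemma 1(a) completes the proof. □

For Remark 2, let $\eta>\eta_{\max}$. Choose a constant $g$ of large absolute value and suitable sign, so that $E\,\mathrm{kl}(F_g,\tau)<\eta$. Give $Q$ the covariate law $P_X$ and the conditional laws $P_x^\tau$ from Lemma 3. Then $(Q,g)\in\mathcal P$ has no nonzero component, and $\mathrm{KL}(P,Q)=E\,\mathrm{kl}(F_g,\tau)<\eta$. Lemma 1(b) gives the claim.

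*Proof of Theorem 3.* Theorems 1 and 2(a) show that the upper limit is at most $I_\eta(j,k)$. For the other direction, we bound the acceptance probability of each candidate, uniformly over $\mathcal G_n$.

*Step 1: a bound for one candidate.* Fix $g\in\mathcal G_n$. Let $J$ be the union of $\{1,\dots,s\}$ and the coordinates on which $g$ depends, so that $|J|\le2s$. For $A\in\mathcal A_J$ of positive probability, put

$$a_A=E\{F(g(X)-\delta|X)\mid X\in A\},\qquad b_A=E\{F(g(X)+\delta|X)\mid X\in A\}.$$

Condition on the cell membership of every observation. Different cells are then independent, with $U_A\sim\mathrm{Bin}(N_A,a_A)$ and $V_A\sim\mathrm{Bin}(N_A,b_A)$.

In a nonempty cell, $\pi_A$ takes at most $n+2$ values, and $\pi_A=u$ implies $U_A\le N_Au\le V_A$. Apply Chernoff's bound to $U_A$ if $u<a_A$, and to $V_A$ if $u>b_A$. Use the bound 1 otherwise. The conditional probability of $\pi_A=u$ is then at most

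$$\max_{v\in[a_A,b_A]}e^{-N_A\mathrm{kl}(u,v)}.$$

Fix $t\ge0$, and let $v_A$ maximize $\phi_t$ on $[a_A,b_A]$. By (A.1), the conditional expectation of $e^{-tN_A\mathrm{kl}(\pi_A,\tau)}$ is at most $(n+2)\phi_t(v_A)^{N_A}$. Multiply over cells and average over the multinomial counts. Markov's inequality gives

$$P\{D(g)\le\gamma_n\}\le e^{t\gamma_n}Ee^{-tD_J(g)}\le e^{t\gamma_n}(n+2)^M\{E\phi_t(v_{A(X)})\}^n, \tag{A.3}$$

where $A(X)$ is the cell containing $X$.

*Step 2: removal of the cells.* Let $\mathcal F_n$ be generated by the cells $\mathcal A_{\{1,\dots,s\}}$, and put $G_n(y)=P(Y\le y\mid\mathcal F_n)$. By (T), $\mathcal F_n$ increases to $\sigma(X)$. Martingale convergence gives $G_n(y)\to F(y|X)$ almost surely at all rational $y$. The limit is a continuous distribution function, so the convergence is uniform in $y$.

Put $r_n=\delta+s/\sqrt K\to0$ and

$$\xi_n=\sup_y|G_n(y)-F(y|X)|+\sup_{|y-y'|\le r_n}|F(y|X)-F(y'|X)|.$$

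Then $E\xi_n\to0$ by bounded convergence. Note that $\xi_n$ does not depend on $g$.

Let $\bar g(X)$ be the value of $g$ at the lower corner of $A(X)$. Step components are constant on cells, and slopes are at most $\sqrt K$ in absolute value. Hence $|g-\bar g|\le s/\sqrt K$.

Because $J\supset\{1,\dots,s\}$, the variable $W=G_n(\bar g(X))$ is constant on each cell of $\mathcal A_J$. Each of $F_g$ and $F(g(X)\pm\delta|X)$ lies within $\xi_n$ of $W$. It follows that on $A$, the numbers $a_A$, $b_A$ and $v_A$ lie within $E(\xi_n\mid X\in A)$ of $W$. Therefore

$$E|v_{A(X)}-F_g|\le2E\xi_n, \tag{A.4}$$

for every $g\in\mathcal G_n$ and every $t$.

*Step 3: the union bound.* Fix $\epsilon>0$ and take $t_0$ from Lemma 2. For each $g$, use in (A.3) a value $t\le t_0$ that minimizes $e^{t\eta}E\phi_t(F_g)$.

By (A.4) and uniform continuity of $\phi_t(v)$ on $[0,t_0]\times[0,1]$, we have $E\phi_t(v_{A(X)})\le E\phi_t(F_g)+o(1)$, uniformly in $g$. By (T), $\gamma_n=n\eta+o(n)$ and $M\log(n+2)=o(n)$. Thus (A.2) gives, uniformly over $\mathcal G_n$,

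$$P\{D(g)\le\gamma_n\}\le e^{o(n)}\{e^{-I_\eta(g)}+\epsilon+o(1)\}^n.$$

If $\hat T_j\le k$, some candidate with $T_j(g)\le k$ has $D(g)\le\gamma_n$. Also $\log|\mathcal G_n|=o(n)$, by (4), (T) and $sK\log K\le sK^2\le K^{2s}$. Consequently

$$\limsup n^{-1}\log P(\hat T_j\le k)\le\log\{e^{-I_\eta(j,k)}+\epsilon\}.$$

Let $\epsilon\downarrow0$. □

*Proof of Theorem 4.* Suppose that $I_0(j,k)=0$ for some $k<T_j(m)$. Then there are additive functions $g^{(l)}$ with $T_j(g^{(l)})\le k$ and $E\phi_\infty(F_{g^{(l)}})\to1$. Hence $F_{g^{(l)}}\to\tau$ in probability, and almost surely along a subsequence. Uniqueness of the quantile gives $g^{(l)}(X)\to m(X)$ almost surely along that subsequence.

The $j$th component of $g^{(l)}$ is affine. Call its slope $b_l$, so that $b_l=0$ if $k=0$. Take an interval $B$ from (A3). By Fubini's theorem, the other coordinates can be fixed so that the convergence holds for almost every $x_j\in B$. Taking differences gives

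$$b_l(a-a')\to m_j(a)-m_j(a')$$

for all $a,a'$ in a subset of $B$ of full measure.

Thus $b_l$ has a finite limit $b$, which does not depend on $B$. By continuity, $m_j(a)-ba$ is constant on $B$. These intervals cover $[0,1]$, so $m_j$ is affine, and it is constant if $k=0$. This contradicts $k<T_j(m)$. Hence $I_0^*>0$.

Next, take $t_0$ from Lemma 2 with $\eta=0$. For all $W$ and $\eta\ge0$,

$$\Phi_0(W)\le\Phi_\eta(W)\le e^{t_0\eta}\{\Phi_0(W)+\epsilon\}.$$

Taking suprema over $g$, and letting $\eta$ and then $\epsilon$ tend to zero, shows that $I_\eta^*\to I_0^*$.

The estimators $\hat m$ and $\hat m^{\rm or}$ agree when $\hat T=T(m)$. Only the finitely many nonzero components can be underfitted. The probability bound therefore follows from Theorems 1 and 3. □

*Proof of Proposition 1.* Put $Z=X_1-1/2$ and $\Lambda(z)=1/(1+e^{-z})$. At $\tau=1/2$ we have $\phi_\infty(\Lambda(z))=\operatorname{sech}(z/2)$. A function $g$ with $T_1(g)=0$ depends only on $x_2$, and

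$$E\phi_\infty(F_g)=E\operatorname{sech}[w(X_2)\{g(X_2)-\beta Z\}/2].$$

The integral of an even unimodal function over an interval of given length is largest when the interval is centered at zero. Thus $g=0$ is optimal. The expansion follows from $\operatorname{sech}z=1-z^2/2+O(z^4)$ and $EZ^2=1/12$.

For the penalized estimator, we construct a law under which the check loss sees no signal. Put

$$v(x)=F(0|x),\qquad \bar v(x_1)=\int_0^1v(x)\,dx_2,\qquad u(x)=v(x)-\bar v(x_1)+1/2.$$

For small $\beta$, both $u$ and $v$ lie in $[1/4,3/4]$. Let $Q$ have uniform covariates and the conditional laws $P_x^{u(x)}$ of Lemma 3, with $g=0$. Since $u-v=\beta(x_1-1/2)Ew(X_2)/4+O(\beta^3)$,

$$\mathrm{KL}(Q,P)=E\,\mathrm{kl}(u(X),v(X))=\frac{\beta^2\{Ew(X_2)\}^2}{96}+O(\beta^3).$$

By Lemma 1(a), it suffices to show that $Q(\tilde m_1\equiv0)\to1$ for each fixed small $\beta$. All remaining probabilities and expectations are under $Q$.

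The integral of $u$ over $x_2$ is $1/2$ by construction. Its integral over $x_1$ is $1/2$ because $\Lambda(-z)=1-\Lambda(z)$. With $\zeta(y)=1/2-1\{y\le0\}$, we therefore have $E\zeta(Y)h(X)=0$ for every bounded additive $h$. The conditional density of $Y$ is bounded above, and is bounded below on $[-1,1]$. Hence, for additive $g$ with $\|g\|_\infty\le1$,

$$E\{L_n(g)-L_n(0)\}=E\int_0^{g(X)}\{Q(Y\le y|X)-Q(Y\le0|X)\}\,dy\ge c\|g\|^2. \tag{A.5}$$

We use standard properties of B-splines with equally spaced knots (De Boor 2001). The scaled basis functions $b_k=\sqrt q\,B_k$ satisfy

$$b_k\ge0,\qquad \int b_k\le Cq^{-1/2},\qquad \Big\|\sum_k\theta_kb_k\Big\|^2\asymp\sum_k\theta_k^2,$$

and every spline $h$ satisfies $\|h\|_\infty\le C\sqrt q\,\|h\|$.

Let $V$ be either the additive spline space or the space of affine functions, and let $\ell=\dim V$. In both cases $\|g\|_\infty\le C\sqrt\ell\,\|g\|$ on $V$. Take a radius $r$ with $\sqrt{\ell/n}\ll r\ll\ell^{-1/2}$. The loss is Lipschitz, so symmetrization and contraction (Ledoux and Talagrand 1991, Theorem 4.12) give

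$$E\sup_{g\in V,\,\|g\|\le r}\big|L_n(g)-L_n(0)-E\{L_n(g)-L_n(0)\}\big|\le Cr\sqrt{\ell/n}=o(r^2).$$

Together with (A.5), this shows that $L_n>L_n(0)$ on the sphere of radius $r$, with probability tending to one. Convexity extends this inequality outside the sphere. Thus

$$\{g\in V:L_n(g)\le L_n(0)\}\subset\{\|g\|<r\}\ \text{ with probability tending to one},\qquad \inf_VL_n\ge L_n(0)-O_p(r\sqrt{\ell/n}). \tag{A.6}$$

*An admissible pair.* Choose $\sqrt{q/n}\ll r\ll\min(\lambda_1,q^{-1/2})$, which is possible because $d>1/2$. The penalty is nonnegative and vanishes at zero, so $L_n(\tilde m)\le L_n(0)$. By (A.6), $\|\tilde m\|<r$ with probability tending to one.

On this event, write $\tilde m=a+h_1+h_2$ with $\int h_j=0$. Then $|a|\le r$ and $\|h_j\|\le r\le\lambda_1$. Lebesgue centering minimizes the norm, so the penalty in (7) is at least $\lambda_1(\|h_1\|+\|h_2\|)$. Writing $\mathbb P_n$ for the sample average, convexity gives

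$$L_n(\tilde m)-L_n(a)\ge-\mathbb P_n\,\zeta(Y-a)(h_1+h_2).$$

For each basis function of either coordinate, and uniformly in $|a|\le r$,

$$|\mathbb P_n\zeta(Y-a)b_k|\le|\mathbb P_n\zeta(Y)b_k|+\mathbb P_n1\{|Y|\le r\}b_k.$$

The first average on the right has mean zero. The sum over $k$ of the second moments of the right side is at most $C(q/n+r^2)=O(r^2)$. By the Cauchy–Schwarz inequality, the objective (7) at $\tilde m$ exceeds its value at the constant $a$ by at least

$$\{\lambda_1-O_p(r)\}(\|h_1\|+\|h_2\|).$$

Since $r=o(\lambda_1)$, the minimizer is constant with probability tending to one.

*A pair chosen by SIC.* Apply (A.6) with $r=\sqrt{\ell\log n/n}$. No fit in $V$ improves on $L_n(0)$ by more than $O_p(\ell\sqrt{\log n}/n)$. The same bound holds for $\log L_n$, because $L_n(0)\to E|Y|/2\in(0,\infty)$.

A fit with $d_1\ge1$ lies in the spline space, where $\ell\asymp q$, and pays at least $q\log n/(2n)$. A nonconstant fit with $d_1=0$ is affine, so $\ell=3$, and it pays at least $\log n/(2n)$. With probability tending to one, every nonconstant fit therefore has SIC above $\log\{nL_n(0)\}$. The constant fit supplied by the admissible pair has SIC at most that value. Hence the selected fit is constant with probability tending to one. □
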